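# Independence Testing for Temporal Data with a Drifting Lag

Claude

*Autonomous unpublished manuscript*

## Abstract

Two time series are often recorded on clocks that disagree, so the lag between them changes over time. Nonparametric independence tests for temporal data search over fixed lags, and a drifting lag may leave at most one dependent pair at each of them. This paper shows that the order of the observations is enough to detect dependence. We give a kernel test that needs no resampling and is asymptotically valid under serial dependence. It is consistent uniformly over all order-preserving alignments that match a positive fraction of the samples, and for serially independent pairs it detects every form of dependence.

For such pairs with a bounded density ratio, we also determine the cost of the drift. If at most $K$ of the $n$ samples in each series are unmatched and the lag never exceeds $L$, the effective sample size is of order $n/L+(n/K)\log L$. Unrestricted drift therefore reduces $n$ observations to $\log n$. Even so, most of the lag path can be recovered to a resolution that does not depend on $n$. For weak dependence, the optimal resolution is $\exp(\Theta(1/\lambda))$, where $\lambda$ is the chi-square information of one matched pair.

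## 1 Introduction

Whether two recorded signals are related is among the first questions asked of temporal data. For i.i.d. pairs, it is answered consistently by distance correlation (Székely et al., 2007) and the Hilbert–Schmidt independence criterion, or HSIC (Gretton et al., 2005). Both have been carried over to time series (Chwialkowski and Gretton, 2014; Davis et al., 2018). Shen et al. (2024) add a dependence measure over a window of lags, calibrate the sum by block permutation, and estimate the lag from the largest term. Shift tests are valid under stationarity alone (Harris, 2020). Yao and Zhou (2026) make them consistent for jointly ergodic series with no shared nontrivial eigenfrequency.

These guarantees of power assume joint stationarity, which freezes the lag. In practice, sensors drop samples, clocks change speed, and response latencies wander. If $Y_t$ depends only on $X_{2t}$, each lag holds at most one dependent pair. Dynamic time warping (Sakoe and Chiba, 1978) and sequence alignment (Hwa and Lässig, 1997) respond by searching over alignments, but there are exponentially many, so a union bound covers only strong dependence.

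At the other extreme, suppose the correspondence is an arbitrary permutation. Then no consistent test exists for a pair with finite chi-square information and maximal correlation below one (Bai and Hsing, 2005; Jiao et al., 2025).

In this paper, we assume only that the correspondence preserves order. We construct a valid and consistent test (Theorems 1–3), find the minimax detection boundary up to constants for every amount of drift (Theorem 4), and find the optimal resolution for estimating the lag path (Theorem 5).

Two lines of work are closest. Jeong and Pernice (2026) distinguish a uniformly random, noiseless subsequence of a string of fair bits from an independent string. We treat worst-case alignments and arbitrary, arbitrarily weak dependence. Our lag estimator shares their idea of combining tests on blocks with a union bound over coarse alignments.

Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018) detect a path of elevated means in a planar array of independent Gaussians, with a logarithmic gap between their upper and lower bounds. Our inverse-distance weights and multilinear statistics follow these papers and work on directed polymers (Lacoin, 2010; Berger and Lacoin, 2017). Here the array is generated by only $2n$ observations, which requires a different variance analysis. Our lower bound follows the method of unpredictable paths (Benjamini et al., 1998; Häggström and Mossel, 1998), using a Gaussian construction analyzed by local nondeterminism (Berman, 1973). It relies on the freedom to leave samples unmatched, so it does not apply to the lattice model.

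## 2 Method

### 2.1 Hypothesis for Testing Dependence under Drift

Let $(\xi_i,\zeta_i)_{i\in\mathbb Z}$ be a stationary latent process in $\mathbb R^p\times\mathbb R^q$, with one-dimensional marginals $\mu$ and $\nu$. We observe
$$X_s=\xi_{u(s)},\qquad Y_t=\zeta_{v(t)},\qquad s,t\in[n]=\{1,\dots,n\}.$$
The clocks $u,v:[n]\to\mathbb Z$ are strictly increasing, nonrandom and unknown, and they may change with $n$. The null hypothesis is
$$H_0:\ \text{the processes }\xi\text{ and }\zeta\text{ are independent.}$$

An *alignment* is a subset of $[n]^2$ whose points increase strictly in both coordinates. The clocks determine the alignment
$$\pi=\{(s,t):u(s)=v(t)\},$$
and every alignment arises in this way. The lag of a matched pair $(s,t)\in\pi$ is $s-t$. The usual setting is $u(s)=s$ and $v(t)=t$.

### 2.2 Main Algorithm

The first three steps test $H_0$, and the fourth estimates the lag path.

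**Input:** The two series, a kernel for each, and a block length $m$.

**Step 1:** Form the double-centered kernel matrices $\mathbf A$ of $X$ and $\mathbf B$ of $Y$. With $R=\lceil n^{1/16}\rceil$, compute
$$a_r=\frac1{\sqrt n}\sum_{s=1}^{n-r}\mathbf A_{s,s+r},\qquad b_r=\frac1{\sqrt n}\sum_{t=1}^{n-r}\mathbf B_{t,t+r},\qquad R\le r\le R^2 .$$

**Step 2:** Let $H(r,r')=1/(r+r')$ for $R\le r,r'\le R^2$, and let $H$ vanish elsewhere. Compute
$$T_n=a^\top Hb,\qquad \hat\tau_X=\frac{a^\top Ha}{\operatorname{tr}H}.$$

**Step 3:** With $\Phi$ the standard normal distribution function, compute
$$Z_n=\frac{T_n}{\sqrt{1+\hat\tau_X\|Hb\|^2}},\qquad \text{p-val}=1-\Phi(Z_n).$$

**Step 4:** Cut each series into $\lfloor n/m\rfloor$ blocks of length $m$. A *cell* consists of one block from each series. Flag a cell if its own statistic satisfies $T_m>(\log m)^{3/4}$. Find a longest sequence of flagged cells that increases strictly in both coordinates. Let $\hat t:[n]\to[n]$ be a nondecreasing function whose graph meets each of these cells.

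**Output:** The p-value and the estimated lag path $s-\hat t(s)$.

### 2.3 Choice of the Weight Matrix

Adding the off-diagonal part of HSIC over all lags, with the same centering throughout, gives
$$\sum_l\sum_{s<s'}\mathbf A_{s,s'}\mathbf B_{s-l,s'-l}=n\sum_{r\ge1}a_rb_r .$$
Up to weights and centering, this is the statistic of Shen et al. (2024) with an unlimited lag window. It compares a spacing $r$ in one series only with the same spacing in the other.

Drift changes spacings. However, an alignment of positive density changes many of them by only a bounded factor, and this holds at every scale. We therefore replace the identity matrix by the Hilbert matrix $H$, which compares spacings of the same order and weights all dyadic scales equally. Each scale contributes a constant amount of signal and a constant amount of variance.

### 2.4 The Chain Test

The optimal rate is attained by a higher-order version of $T_n$. Suppose the latent pairs are i.i.d. with known law $P$, and put
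$$f=\frac{dP}{d(\mu\otimes\nu)},\qquad \lambda=\int(f-1)^2\,d(\mu\otimes\nu),\qquad \psi=\frac{f-1}{\sqrt\lambda}.$$
Let $\mathcal A(n,K,L)$ be the set of alignments with at least $n-K$ points, all satisfying $|s-t|\le L$. The first condition already forces $|s-t|\le K$, so we take $L\le K$.

Set $D=n/K$, $J=\lfloor\frac12\log_2L\rfloor$ and $M=2^J$. For positive integers $x,y$, define
$$\varrho(x,y)=1+x/D+|x-y|,\qquad \kappa(x,y)=\frac{\mathbf 1\{\varrho(x,y)\le M\}}{\varrho(x,y)}.$$
A *chain* is an alignment $S=\{(s_i,t_i)\}_{i=1}^k$ with $|s_1-t_1|\le L$. The chain statistic is
$$U_k=\sum_Sw(S)\prod_{i=1}^k\psi(X_{s_i},Y_{t_i}),\qquad w(S)=\prod_{i=1}^{k-1}\kappa(s_{i+1}-s_i,\,t_{i+1}-t_i).$$
We reject for large $U_k$, with $k=1$ or $k=\lceil\log J\rceil$. The threshold and a preliminary randomization are given in Appendix B.5.

### 2.5 Parameter Choice and Computational Complexity

The exponent $1/16$ is chosen to shorten the proofs. Steps 1–3 take $O(n^2)$ time and use no permutations. Step 4 and $U_k$ are computed in polynomial time by dynamic programming.

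## 3 Supporting Theory

We first list the assumptions, then state the results on convergence, testing, optimality and lag estimation. The proofs are in Appendix B.

### 3.1 Assumptions

- The latent process is strictly stationary, and its $\beta$-mixing coefficients decay faster than every power.
- Either (a) the latent pairs are i.i.d. and both clocks are arbitrary, or (b) $u(s)=s$ and the clock $v$ is arbitrary.
- Both kernels are Gaussian with fixed bandwidths.

The first assumption covers finite-range dependence and stable Gaussian autoregressions. The second makes $X$ stationary, while the observed pair $(X,Y)$ need not be stationary in any sense. Neither restricts the speed of the drift or the location of the unmatched samples.

Let $\phi_i$ and $\omega_i$ be the centered kernel features of $\xi_i$ and $\zeta_i$. Put $C_l=\mathbb E[\phi_l\otimes\omega_0]$ and $C^X_l=\mathbb E[\phi_l\otimes\phi_0]$. In Hilbert–Schmidt norm, define
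$$\tau=\Big\|\sum_{l\in\mathbb Z}C_l\Big\|^2,\qquad \tau_X=\Big\|\sum_{l\in\mathbb Z}C_l^X\Big\|^2 .$$
The Gaussian kernel embeds finite signed measures injectively, so
$$\tau>0\iff\Delta:=\sum_{l\in\mathbb Z}\big\{\operatorname{Law}(\xi_l,\zeta_0)-\mu\otimes\nu\big\}\ne0 .$$
In case (a), $\tau$ is the population HSIC of $P$, and it is positive for every dependent $P$.

### 3.2 Convergence of the Sample Statistics

Define
$$W_n(\pi)=\frac1n\sum_{(s,t),(s',t')\in\pi}H(s'-s,\,t'-t).$$

**Theorem 1.** *Uniformly over the clocks,*
$$T_n=\tau W_n(\pi)+O_P(\sqrt{\log n}),\qquad \hat\tau_X=\tau_X+o_P(1),\qquad \|Hb\|^2=O_P(\log n).$$
*For each $\varepsilon>0$ and all large $n$, every alignment with $|\pi|\ge\varepsilon n$ satisfies $W_n(\pi)\ge\varepsilon^2(\log n)/300$.*

### 3.3 Validity and Consistency

**Theorem 2 (Asymptotic Validity).** *Under $H_0$, for every $\alpha\in(0,1/2)$,*
$$\limsup_{n\to\infty}\ \sup_{u,v}\ \mathbb P(\text{p-val}\le\alpha)\le\alpha .$$

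**Theorem 3 (Testing Consistency).** *If $\Delta\neq0$, then for every $\alpha,\varepsilon\in(0,1)$,*
$$\inf_{u,v:\ |\pi|\ge\varepsilon n}\mathbb P(\text{p-val}\le\alpha)\to1 .$$
*In particular, for i.i.d. latent pairs the test is consistent against every dependent law.*

### 3.4 The Detection Boundary

In the rest of this section the latent pairs are i.i.d. with law $P$. The law $Q_\pi$ of the data then depends on the clocks only through $\pi$. Matched pairs have law $P$, unmatched observations have law $\mu$ or $\nu$, and all of these are independent. The null law is $Q_0=\mu^n\otimes\nu^n$.

The minimax risk, over randomized tests that may use $P$, is
$$\mathcal R=\inf_{\text{tests}}\Big\{Q_0(\text{reject})+\max_{\pi\in\mathcal A(n,K,L)}Q_\pi(\text{accept})\Big\}.$$

**Theorem 4 (Detection Boundary).** *Let $1\le L\le K\le(1-\varepsilon)n$, and put*
$$n_{\rm eff}=\frac nL+\frac nK\log L .$$

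*(i) There are absolute constants $c,C>0$ such that $\lambda n_{\rm eff}\le c$ implies $\mathcal R\ge1-C\sqrt{\lambda n/L}$.*

*(ii) Suppose $f\le F$. For every $\eta>0$ there is $C(F,\varepsilon,\eta)$ such that $\lambda n_{\rm eff}\ge C(F,\varepsilon,\eta)$ implies $\mathcal R\le\eta$. There is also $C(F,\varepsilon)$ such that $\mathcal R\to0$ whenever $L\to\infty$ and $\lambda(n/K)\log L\ge C(F,\varepsilon)$.*

Unrestricted drift corresponds to $K=L=\lfloor(1-\varepsilon)n\rfloor$. The risk then tends to one if $\lambda\log n$ stays below a small constant, and to zero if it stays above a large constant. For weak dependence, the required sample size rises from $\Theta(1/\lambda)$ with synchronized clocks to $\exp(\Theta(1/\lambda))$.

### 3.5 Estimation of the Lag Path

For an estimator $\hat t$, let $\mathrm{Err}_d$ be the number of $(s,t)\in\pi$ with $|\hat t(s)-t|>d$.

**Theorem 5 (Lag Estimation).** *Let $\eta,\varepsilon\in(0,1)$, and let $P$ be dependent.*

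*(i) There are $C=C(\eta)$ and $m_0=m_0(P,\eta)$ such that Step 4 satisfies $\mathbb E\,\mathrm{Err}_{Cm}\le\eta n$ for all $m\ge m_0$, all $n$ and all alignments.*

*(ii) If $f\le F$, there is an estimator with $\mathbb E\,\mathrm{Err}_d\le\eta n$ for all $n$ and all alignments, where $d=\exp(C(F,\eta)/\lambda)$.*

*(iii) There are $c(\varepsilon),C(\varepsilon)>0$ with the following property. If $d$ is a positive integer, $\lambda\log(ed)\le c(\varepsilon)$ and $n\ge C(\varepsilon)d$, then every estimator has $\mathbb E\,\mathrm{Err}_d\ge n/32$ for some alignment with $|\pi|\ge\varepsilon n$.*

## 4 Examples

The examples below are analytic; we report no simulations.

**Linear dependence.** Centered jointly Gaussian variables $U,V$ satisfy
$$\operatorname{Cov}(\cos U,\cos V)=e^{-(\operatorname{Var}U+\operatorname{Var}V)/2}\{\cosh\operatorname{Cov}(U,V)-1\}\ge0 .$$
The terms of $\Delta$ therefore cannot cancel. Theorem 3 covers every dependent Gaussian process that satisfies the assumptions, including the coupled autoregressions of Shen et al. (2024).

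**Nonlinear dependence.** In their model $\xi_i=\epsilon_i\zeta_{i-1}$, with $\epsilon$ and $\zeta$ independent Gaussian white noises, exactly one term of $\Delta$ is nonzero. The dependence is detected under drift although all cross-correlations vanish.

**Cost of drift.** For i.i.d. Gaussian pairs with correlation $|\rho|\le1/2$, we have $\lambda=\rho^2/(1-\rho^2)$. Apply Theorem 4(i) to the data and Theorem 4(ii) to their signs. The detection boundary is $\rho^2\asymp1/n_{\rm eff}$, as follows.

| Unmatched samples $K$ | Lag limit $L$ | Order of the smallest detectable $\rho^2$ |
|---|---|---|
| any | bounded | $1/n$ |
| $n^{\gamma}$, $0<\gamma<1$ | none | $1/(n^{1-\gamma}\log n)$ |
| proportional to $n$ | $n^\gamma$, $0<\gamma<1$ | $1/n^{1-\gamma}$ |
| proportional to $n$ | none | $1/\log n$ |

## 5 Conclusion

Independence testing and lag estimation do not require a common clock. If a positive fraction of the samples are matched in order, dependence can be detected, and for serially independent pairs the lag can be tracked to bounded resolution. The evidence in our test grows only logarithmically, and Theorem 4 shows that this cannot be avoided under unrestricted drift.

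Three questions remain open. First, the chain test uses $P$, and we do not claim that the kernel test attains the same boundary. Second, Theorem 3 says nothing about serially dependent alternatives with $\Delta=0$, and Theorems 4 and 5 are proved only for i.i.d. latent pairs. Third, we have not identified the sharp constant in Theorem 4.

# APPENDIX

## A Assumptions and Conventions

The constants $c,C$ may change from line to line. In B.1–B.3 they may depend on the latent law, but never on the clocks. Afterwards they are absolute unless stated otherwise. Auxiliary symbols are local to each proof.

A quantity is *negligible* if it is $O(n^{-d})$ for every $d$, uniformly in all indices. A sum of polynomially many negligible terms is negligible.

We use mixing in two ways. First, the centered features have norm at most $2$, so $\|C_l\|,\|C^X_l\|\le8\beta(|l|)$, with $\beta(0)=1$. Second, split a bounded number of latent times into *clusters* by cutting at every gap larger than $R/4$. By the definition of $\beta$-mixing, making the clusters independent changes their joint law by a negligible amount in total variation.

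## B Theorem Proofs

### B.1 Proof of Theorem 1

Let $\tilde a_r=n^{-1/2}\sum_{s\le n-r}\langle\phi_{u(s)},\phi_{u(s+r)}\rangle$, and define $\tilde b_r$ likewise. Their means are negligible because $r\ge R$.

*Second moments.* If $i'-i\ge R$ and $j'-j\ge R$, then
$$\mathbb E\big[\langle\phi_i,\phi_{i'}\rangle\langle\omega_j,\omega_{j'}\rangle\big]=\langle C_{i-j},C_{i'-j'}\rangle+\text{negligible}.\tag{1}$$
Indeed, clusters of these four times have diameter below $R$, so they separate $i$ from $i'$ and $j$ from $j'$. If the clusters are $\{i,j\}$ and $\{i',j'\}$, making them independent gives (1). Otherwise some variable is alone in its cluster, and one of $|i-j|$, $|i'-j'|$ exceeds $R/4$. Both sides are then negligible.

Apply (1) to the process $(\xi,\xi)$. Since $|u(s)-u(s')|\ge|s-s'|$, the absolute row sums of the covariance matrix of $\tilde a$ are at most $(8\sum_l\beta(|l|))^2+o(1)$. The same holds for $\tilde b$. Thus the covariance matrix $\Sigma$ of $(\tilde a,\tilde b)$ has bounded operator norm.

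*Cumulants.* Every joint cumulant of fixed order $j$ of the coordinates of $(\tilde a,\tilde b)$ is
$$O(n^{1-j/2}R^{j-1}).\tag{2}$$
To see this, expand it into cumulants of $j$ summands, and join two summands if they use a common cluster. The cumulant is negligible unless this graph is connected. Since the clocks are injective, there are $O(nR^{j-1})$ connected choices.

*Variance.* We have $\|H\|_F^2=O(\log n)$ and $\sum_{r,r'}H(r,r')\le2R^2$. Expanding fourth moments into covariances and a fourth cumulant gives
$$\operatorname{Var}(\tilde a^\top H\tilde b)\le2\|\Sigma\|^2\|H\|_F^2+O(R^7/n)=O(\log n).$$
The bound on $\Sigma$ also gives $\mathbb E\|H\tilde b\|^2=O(\log n)$.

*Mean.* By (1), up to a negligible error,
$$\mathbb E\,\tilde a^\top H\tilde b=\frac1n\sum_{s,s',t,t'}H(s'-s,t'-t)\,\langle C_{u(s)-v(t)},C_{u(s')-v(t')}\rangle .$$
In case (a), this equals $\tau W_n(\pi)$.

In case (b), it equals $\sum_{l,l'}\langle C_l,C_{l'}\rangle W(l,l')$, where
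$$W(l,l')=\frac1n\sum H\big(v(t')-v(t)+l'-l,\ t'-t\big),$$
summed over $t,t'$ with $v(t)+l$ and $v(t')+l'$ in $[n]$. Note that $W(0,0)=W_n(\pi)$.

Changing the range of summation to that of $W(0,0)$ affects at most $2|l|$ values of $t$ and $2|l'|$ values of $t'$. Each contributes $O(\log n/n)$. For fixed $t$, shifting the first argument of $H$ by one changes the sum over $t'$ by at most $\sum_{r\ge R}r^{-2}+2/R$, because each of the two cutoffs is crossed by at most one $t'$. Hence
$$|W(l,l')-W_n(\pi)|\le C(|l|+|l'|)/R,$$
and the mean is $\tau W_n(\pi)+o(1)$.

*Empirical centering.* The sample mean $\bar\phi$ of the $\phi_{u(s)}$ has norm $O_P(n^{-1/2})$, and $\mathbf A_{s,s'}=\langle\phi_{u(s)}-\bar\phi,\phi_{u(s')}-\bar\phi\rangle$. Therefore
$$\max_r|a_r-\tilde a_r|\le n^{-1/2}\big(3n\|\bar\phi\|^2+4R^2\|\bar\phi\|\big)=O_P(n^{-1/2}).$$
Thus $\|a-\tilde a\|=O_P(R/\sqrt n)$, while $\|\tilde a\|=O_P(R)$, and likewise for $b$. Replacing $(a,b)$ by $(\tilde a,\tilde b)$ changes $a^\top Hb$, $a^\top Ha$ and $\|Hb\|^2$ by $o_P(1)$. This proves the claims on $T_n$ and $\|Hb\|^2$.

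For $\hat\tau_X$, apply the expansion of $T_n$ to $(\xi,\xi)$ with both clocks equal to $u$. Then $W_n=\operatorname{tr}H+o(1)$, and $\operatorname{tr}H\asymp\log n$.

*Lower bound on $W_n$.* List the points of $\pi$ in order as $(s_i,t_i)$. Fix an integer $g\in[R,\varepsilon R^2/8]$, and let
$$d_i=(s_{i+g}-s_i)+(t_{i+g}-t_i).$$
Since $\sum_id_i\le2gn$, at most $\varepsilon n/4$ indices have $d_i>8g/\varepsilon$. For large $n$, at least $\varepsilon n/2$ indices remain. For each of them, both spacings lie in $[R,R^2]$ and the weight is $1/d_i\ge\varepsilon/(8g)$. Summing over $g$ gives
$$W_n(\pi)\ge\frac{\varepsilon^2}{16}\sum_{R\le g\le\varepsilon R^2/8}\frac1g=\Big(\frac{\varepsilon^2}{256}-o(1)\Big)\log n.\qquad\blacksquare$$

### B.2 Proof of Theorem 2

Under $H_0$ we may take $u(s)=s$, since in case (a) the law of the data does not depend on $u$. The vector $h=H\tilde b$, extended by zeros, is independent of $\tilde a$.

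Put $\gamma(d)=\sum_l\langle C^X_l,C^X_{l+d}\rangle$. Then $\sum_d\gamma(d)=\tau_X$ and $\sum_dd^2|\gamma(d)|<\infty$. By (1),
$$\operatorname{Cov}(\tilde a_r,\tilde a_{r'})=\gamma(r-r')+O(R^2/n).$$
Write $\nabla$ for the first difference in $r$. Then
$$0\le\|h\|^2-\sum_rh_rh_{r+d}=\tfrac12\sum_r(h_r-h_{r+d})^2\le\tfrac12d^2\|\nabla h\|^2 .$$
Including the two boundary rows, $\|\nabla H\|_F^2=O(1/R)$, so $\mathbb E\|\nabla h\|^2=O(1/R)$. Consequently,
$$\operatorname{Var}(h^\top\tilde a\mid h)=\tau_X\|h\|^2+o_P(1).$$

The conditional mean is $o_P(1)$. Since $\|h\|_1\le R\|h\|$, (2) bounds the conditional cumulant of order $j\ge3$ by
$$C_j\big(\|h\|R^2n^{-1/6}\big)^j=o_P(1).$$
Let $\sigma_n^2=1+\tau_X\|h\|^2$. By the method of moments, the conditional law of $h^\top\tilde a/\sigma_n$ is within $o_P(1)$, in Lévy distance, of a centered normal law with variance at most one. Hence $\limsup\mathbb P(T_n/\sigma_n\ge z)\le1-\Phi(z)$ for every $z>0$.

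Finally, $1+\hat\tau_X\|Hb\|^2\ge(1-o_P(1))\sigma_n^2$. If $\tau_X>0$, this follows from B.1. If $\tau_X=0$, it holds because $H(r,r')=\int_0^1x^{r+r'-1}dx$ is positive semidefinite, so $\hat\tau_X\ge0$. The argument applies along every sequence of clocks, which gives uniformity. $\blacksquare$

### B.3 Proof of Theorem 3

Here $\tau>0$. By Theorem 1, $T_n\ge\tau\varepsilon^2(\log n)/300-O_P(\sqrt{\log n})$, while the denominator of $Z_n$ is $O_P(\sqrt{\log n})$. Thus $Z_n\to\infty$ in probability, uniformly over the stated clocks. $\blacksquare$

### B.4 Proof of Theorem 4(i)

The likelihood ratio of $Q_\pi$ to $Q_0$ is $\Lambda_\pi=\prod_{(s,t)\in\pi}f(X_s,Y_t)$. We claim that
$$\mathbb E_0\Lambda_\pi\Lambda_{\pi'}=(1+\lambda)^{|\pi\cap\pi'|}.\tag{3}$$
Each common pair contributes $\int f^2=1+\lambda$. The other pairs form a bipartite graph with degrees at most two. This graph has no cycle, because both alignments would match the smallest $X$-index of a cycle to its smallest $Y$-index. Each path integrates to one by removing its endpoints successively, which proves (3).

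**Lemma 1.** *Let $1\le K\le n$ and $\lambda(n/K)\log(eK)\le c$. There is a prior on $\mathcal A(n,K,K)$ whose mixture $\bar Q$ satisfies $\chi^2(\bar Q\,\|\,Q_0)\le C\lambda n/K$.*

*Proof.* The prior spreads the allowed drift evenly over all scales.

*Construction.* Take a smooth nonnegative function supported in $[0,1]$ with unit $L^2$ norm, and let $r$ be its autocorrelation. Then $0\le r\le1$, $r(y)=0$ for $|y|\ge1$, and $1-r(y)\asymp\min(y^2,1)$.

Let $D=n/K$, and let $\mathcal S$ consist of the numbers $2^j$, $j\in\mathbb Z$, in $(D/4,n]$. In this proof, $J=|\mathcal S|\asymp\log(eK)$. For a small absolute constant $\delta$, put $\sigma=\delta/(D\sqrt J)$ and
$$h(s)=\delta KG_0+\sigma\sum_{x\in\mathcal S}x\,G_x(s/x),\qquad \ell(s)=\lfloor h(s)+V\rfloor .$$
Here $G_0$ is standard normal, $V$ is uniform on $[0,1)$, and each $G_x$ is a centered stationary Gaussian process with covariance $r$. All are independent.

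For $s\in[n]$, keep the pair $(s,s+\ell(s))$ if its second coordinate lies in $[n]$ and is a strict record, that is, exceeds $s'+\ell(s')$ for all $1\le s'<s$. The pairs kept form an alignment.

*Few pairs are discarded.* Let $\mathrm{TV}=\sum_{s=2}^n|\ell(s)-\ell(s-1)|$. Averaging over $V$ first gives
$$\mathbb E|\ell(1)|=\mathbb E|h(1)|\le C\delta K,\qquad \mathbb E\,\mathrm{TV}=\sum_{s=2}^n\mathbb E|h(s)-h(s-1)|\le Cn\sigma\sqrt J=C\delta K.$$
Consider the amount by which $s+\ell(s)$ falls short of its running maximum. It starts at zero, stays nonnegative, and does not increase at a record. At any other time it increases by at most $|\ell(s)-\ell(s-1)|-1$. So there are at most $\mathrm{TV}$ non-records.

At most $2(|\ell(1)|+\mathrm{TV})$ pairs leave $[n]$. For small $\delta$, the expected number discarded is therefore at most $K/2$. Our prior is the law of the alignment conditioned on at most $K$ discards, an event of probability at least $1/2$.

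*Conditional variance.* Let $z=h-h'$ for two independent unconditioned copies, and let $D\le g\le g^+\le n$. Suppose $s$ is at distance at least $g$ from every point of a finite set $E$, and at least $g^+$ from all but at most one of them. We claim that
$$\operatorname{Var}\big(z(s)\mid z|_E\big)\ge c\,\sigma^2g^2\log(eg^+/g).\tag{4}$$
Conditioning separately on every independent summand can only reduce the variance. The left side is therefore at least
$$\sigma^2\sum_{x\in\mathcal S}x^2\operatorname{Var}\big(G_x(s/x)\mid G_x|_{E/x}\big).$$

Fix $x\in\mathcal S\cap(g/4,g^+/2]$, and let $d\ge g$ be the distance from $s$ to $E$. If $d\ge x$, the conditional variance is one. Otherwise $s$ and its nearest point are both at distance at least $x$ from the rest of $E$, so the conditional variance is $1-r(d/x)^2\ge cg^2/x^2$. In both cases the term is at least $cg^2$. There are at least $\lfloor\log_2(2g^+/g)\rfloor$ such scales, which proves (4).

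Under these conditions, the conditional probability that $z(s)$ lies in a given interval of length two is at most
$$q(g,g^+)=\frac{C}{\sigma g\sqrt{\log(eg^+/g)}}.$$
For $g<D$, set $q(g,g^+)=1$. Summing over dyadic ranges of $g^+/g$ gives, for every $g^+\le n$,
$$\sum_{g\le g^+}q(g,g^+)\le D+\frac C\sigma\sum_{j=0}^J\frac1{\sqrt{j+1}}\le CDJ.\tag{5}$$

*Overlap.* Fix $s_1<\dots<s_k$, with gaps $g_i=s_{i+1}-s_i$. If the two alignments share a pair at $s_i$, then $|z(s_i)+V-V'|<1$. Condition on $V,V'$ and reveal $z(s_1)$ first. Its event has probability at most $C/K$. Then reveal the values $z(s_{i+1})$ in decreasing order of $g_i$, breaking ties by index.

When gap $i$ is processed, consider the nearest processed gap on each side, where these exist. Call the one processed later the *parent* of $i$, and let $g_i^+$ be its length. For the first gap processed, put $g_i^+=n$. Then $s_{i+1}$ is at distance at least $g_i$ from all revealed points. It is at distance at least $g_i^+\ge g_i$ from all of them except the nearest one on its left. So its event has conditional probability at most $q(g_i,g_i^+)$.

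The parent map is the Cartesian tree of the gaps, a binary tree with $k-1$ nodes labeled in order. There are at most $4^{k-1}$ such trees. For each tree, sum over the gaps from the leaves upward using (5), and then over $s_1$. Conditioning the two copies costs a factor of at most four, so independent draws from the prior satisfy
$$\mathbb E\binom{|\pi\cap\pi'|}{k}\le CD\,(CDJ)^{k-1}.$$
By (3),
$$\chi^2(\bar Q\|Q_0)=\sum_{k\ge1}\lambda^k\,\mathbb E\binom{|\pi\cap\pi'|}{k}\le C\lambda D$$
when $\lambda DJ$ is sufficiently small. $\square$

Now cut $[n]$ into $\lfloor K/L\rfloor$ intervals of nearly equal length. Each length lies between $L$ and $4nL/K$. On each interval, independently use Lemma 1 with $L$ in place of $K$. This is allowed for small $c$, because $(n/K)\log(eL)\le n_{\rm eff}$.

The concatenated alignment belongs to $\mathcal A(n,K,L)$, and its mixture satisfies
$$1+\chi^2\le(1+C\lambda n/K)^{K/L}\le\exp(C\lambda n/L).$$
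Since $\lambda n/L\le c$ and $\mathcal R\ge1-\frac12\sqrt{\chi^2}$, the result follows. $\blacksquare$

### B.5 Proof of Theorem 4(ii)

Write $\psi_S=\prod_i\psi(X_{s_i},Y_{t_i})$. Steps 1 and 2 hold for every alignment, including the empty one, for which $Q_\pi=Q_0$.

*Step 1: orthogonal decomposition.* Call each matched pair and each unmatched observation a *unit*. The units are independent. Take the Hoeffding decomposition of $\psi_S$, in which every unit it uses is either averaged out or centered.

The function $\psi$ has mean zero in each argument. So averaging out a unit gives zero unless $S$ uses both its $X$-coordinate and its $Y$-coordinate. Hence
$$\psi_S=\sum_A\psi_{S,A},\qquad A\subseteq\{(i,j):(s_i,t_j)\in\pi\},$$
where $A$ lists the averaged units. Each $A$ is an alignment in $[k]^2$, so there are at most $4^k$ possibilities.

Call the coordinates $s_i,t_j$ that $A$ does not use *free*. The component $\psi_{S,A}$ is a function of the units that contain the free coordinates, and it is centered in each of them.

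No coordinate is free exactly when $|A|=k$, and this forces $S\subseteq\pi$. Since $\mathbb E_P\psi=\sqrt\lambda$,
$$\mathbb E_\pi U_k=\lambda^{k/2}\sum_{S\subseteq\pi}w(S).\tag{6}$$

Averaging over the units in $A$ integrates $\psi_S$ against $\prod_{(i,j)\in A}f(X_{s_i},Y_{t_j})$. Each $f$ may be replaced by $f-1$, because $\psi_S$ integrates to zero in each variable. By Cauchy–Schwarz, the result has $L^2(Q_0)$ norm at most $\lambda^{|A|/2}$. Under $Q_\pi$, the free observations have density at most $F^k$ relative to $Q_0$, and centering is a contraction. Thus
$$\mathbb E_\pi\psi_{S,A}^2\le F^k\lambda^{|A|}.$$

Group the terms by $A$ and by the values $\mathbf z$ of the free coordinates. Groups with different sets of units are orthogonal. A given set of units arises from at most $4^k3^{2k}$ groups, since each unit is used through its $X$-coordinate, its $Y$-coordinate, or both. Therefore
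$$\operatorname{Var}_\pi U_k\le(36F)^k\sum_{|A|<k}\lambda^{|A|}N(A),\qquad N(A)=\sum_{\mathbf z}\Big(\sum_{S}w(S)\Big)^2.\tag{7}$$
The inner sum is over chains with free coordinates $\mathbf z$ such that $(s_i,t_j)\in\pi$ for all $(i,j)\in A$.

For $k=1$ and $\pi\in\mathcal A(n,K,L)$, the mean is at least $\sqrt\lambda\,\varepsilon n$. The variance is at most $108FnL$ under both hypotheses. By Chebyshev's inequality,
$$\mathcal R\le \frac{CFL}{\varepsilon^2\lambda n}.\tag{8}$$
From now on, $L$ is large and $k=\lceil\log J\rceil$.

*Step 2: counting.* At most $2Dx^2$ steps satisfy $\varrho\le x$. Splitting $\varrho$ into dyadic ranges gives $\sum\kappa^2\le8DJ$, and so
$$N(\emptyset)\le3nL(8DJ)^{k-1}.$$

Now let $|A|=r$ with $1\le r<k$. We use
$$\kappa\le\sum_{x\in\{2,4,\dots,M\}}\frac2x\mathbf 1\{\varrho\le x\}.\tag{9}$$
Fix scales $x_1,\dots,x_{k-1}$. We count the pairs of chains $S,S'$ that both satisfy $A$, have equal free coordinates, and have $\varrho\le x_i$ at step $i$. Both coordinates of such a step are at most $Dx_i$, and they differ by less than $x_i$.

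1. Choose $s_1,\dots,s_k$, in at most $nD^{k-1}\prod x_i$ ways. This fixes the $k-r$ free coordinates $s'_i$.

2. Choose the gaps $t'_{i+1}-t'_i$. Consider the $g$ steps between two consecutive free $s$-indices. Their $s'$-gaps have a known sum. Once the other $t'$-gaps in this group are chosen, the one with the largest scale $x_i$ has at most $2gx_i\le2^gx_i$ possible values. There are $k-r-1$ groups, and each of the remaining $r$ gaps has at most $Dx_i$ values. This gives at most $2^kD^r\prod x_i$ choices.

3. Fix $(i,j)\in A$ and a free $s$-index $i_0$. The difference $s'_i-s'_{i_0}$ is within $(k-1)(M-1)$ of the known difference $t'_i-t'_{i_0}$. So $s'_i$ has at most $2kM$ values. Its partner under $\pi$ is $t'_j$, which fixes all of $t'$.

Every remaining coordinate is either the partner of a known coordinate or a free coordinate shared by the two chains. The count is thus at most $C^knMD^{k-1+r}\prod x_i^2$. By (9) and Minkowski's inequality over the $J^{k-1}$ choices of scales,
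$$N(A)\le C^knMD^{k-1+r}J^{2k-2}.$$

We have $J^{k-1}\le e^{(\log J)^2}\le2^J=M$ and $M^2\le L$. If $\lambda D\le1$, then (7) gives
$$\operatorname{Var}_\pi U_k\le(CF)^k\,nL\,(DJ)^{k-1}.\tag{10}$$

*Step 3: the mean.* Let $\pi\in\mathcal A(n,K,L)$ have points $e_1,\dots,e_m$, so that $m\ge\varepsilon n$. Define $y_1=0$ and
$$y_{i+1}-y_i=\varrho(e_{i+1}-e_i)-1.$$
Then $\varrho(e_j-e_i)\le1+y_j-y_i$ for $i<j$. Each series has at most $K$ unmatched indices, so $y_m\le n/D+2K=3K$. Therefore
$$\sum_i(y_{i+g}-y_i)\le3Kg\qquad\text{for every }g\ge1.$$

Let $G=\lfloor D\sqrt M\rfloor$. Let $I$ be the set of $i\le m-kG$ with $y_{i+kG}-y_i\le M-1$. Since $K\ge M^2$, for large $L$,
$$|I|\ge m-kG-\frac{3KkG}{M-1}\ge\varepsilon n-\frac{Ckn}{\sqrt M}\ge\frac{\varepsilon n}2 .$$

For $i\in I$ and $g_1,\dots,g_{k-1}\in[G]$, consider the chain $e_i,\ e_{i+g_1},\ e_{i+g_1+g_2},\dots$. These chains are distinct, and all their steps have $\varrho\le M$. The average over $i\in I$ of $\varrho$ at step $j$ is at most $1+6g_j/(\varepsilon D)$. The function $\prod_j\varrho_j^{-1}$ is convex, so Jensen's inequality gives
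$$\sum_{S\subseteq\pi}w(S)\ge\frac{\varepsilon n}2\Big(\sum_{g=1}^G\frac1{1+6g/(\varepsilon D)}\Big)^{k-1}\ge\frac{\varepsilon n}2(c\varepsilon DJ)^{k-1}.\tag{11}$$

*Step 4: the test.* Let $\theta$ be the lower bound on the mean given by (6) and (11), and let $V$ be the variance bound in (10). Since $n/(LD)=K/L\ge1$,
$$\theta^2/V\ge J^{-1}(c_1\lambda DJ)^k,\qquad c_1=c\varepsilon^2/F .$$

Suppose $c_1\lambda DJ\ge e^2$. Keep each $Y_t$ independently with probability $\vartheta$, and otherwise replace it by a fresh draw from $\nu$. This preserves $Q_0$, $\psi$ and the bound $F$, and changes $\lambda$ to $\vartheta^2\lambda$. We may therefore assume $c_1\lambda DJ=e^2$.

Then $\lambda D\le1$ for large $L$, as (10) requires, and $\theta^2/V\ge J$. Rejecting when $U_k>\theta/2$ gives $\mathcal R\le8/J$. This holds whenever $L\ge L_0(F,\varepsilon)$ and $\lambda(n/K)\log L\ge C_1(F,\varepsilon)$, which proves the second assertion.

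For the first assertion, enlarge $L_0$ so that $8/J\le\eta$ for $L\ge L_0$. Two cases remain.

- If $L<L_0$, then $\lambda n/L\ge\lambda n_{\rm eff}/(1+\log L_0)$.
- If $\lambda(n/K)\log L<C_1$, then $\lambda n/L\ge\lambda n_{\rm eff}-C_1$.

In both cases, (8) gives $\mathcal R\le\eta$ once $\lambda n_{\rm eff}$ is large enough. $\blacksquare$

### B.6 Proof of Theorem 5

*Parts (i) and (ii).* Let $\gamma=1/\lceil11/\eta\rceil$ and $N=\lfloor n/m\rfloor$. Call a cell *occupied* if it contains a point of $\pi$, and *heavy* if it contains at least $\gamma m$ points. Choose $\delta\le\gamma$ with $4\delta^{\gamma^2/5}\le\gamma$.

Suppose that an unoccupied cell is flagged with probability at most $\delta$, and a heavy cell with probability at least $1-\delta$. For part (i), Theorem 1 gives this for all large $m$. For part (ii), flag cells by the test of Theorem 4 with $K=L=\lfloor(1-\gamma)m\rfloor$, randomized independently across cells. There $m=\lceil\exp(C(F,\eta)/\lambda)\rceil$ suffices.

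We show that $\mathbb E\,\mathrm{Err}_d\le11\gamma n$ for $d=6m/\gamma^2$. This proves both parts, since in (ii) the bound $\lambda\le F$ lets us absorb constant factors into the exponent. We may assume $n\ge m/\gamma$, as otherwise $d>n$.

The occupied cells lie on a monotone staircase. Any $q$ rows and $q$ columns of cells therefore intersect in at most $2q$ occupied cells. Each row or column contains at most $1/\gamma$ heavy cells.

*False flags.* Take a strictly increasing sequence of $q=\lceil\gamma^2N\rceil$ unoccupied cells. Join two of them if the row of one meets the column of the other in an occupied cell. This graph has at most $2q$ edges, so by Turán's theorem it has an independent set of size at least $q/5$. The data in those cells are mutually independent.

There are at most $4^N$ strictly increasing sequences. So the probability that some such sequence is entirely flagged is at most $4^N\delta^{q/5}\le\gamma$. Outside this event, the selected sequence has at most $\gamma^2N$ unoccupied cells. Let $\mathcal C$ be the set of its occupied cells.

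*Missed cells.* Let $\mathcal M$ be the set of flagged heavy cells that share no row or column with a cell of $\mathcal C$. A greedy choice gives at least $\gamma|\mathcal M|/2$ of them in distinct rows and columns. Together with $\mathcal C$, they form a strictly increasing flagged sequence. The selected sequence is longest, so $|\mathcal M|\le2\gamma N$.

*Localization.* Discard the following points of $\pi$:

- at most $2m\le2\gamma n$ points outside the grid of cells;
- at most $2\gamma n$ points in cells that are not heavy;
- points in unflagged heavy cells, at most $\gamma n$ in expectation;
- at most $2\gamma n$ points in cells of $\mathcal M$;
- points in a row or column whose extreme occupied cells are more than $1/\gamma$ apart.

These distances sum to at most $N$ over rows, and likewise over columns. The last item therefore removes at most $2\gamma n$ points.

Every remaining point $(s,t)$ is within $d_1=2m/\gamma$, in both coordinates, of a point on the graph of $\hat t$. Extending $\hat t$ by constants outside $[n]$, we get
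$$|\hat t(s)-t|\le d_1+\hat t(s+d_1)-\hat t(s-d_1).$$
The increments on the right sum to at most $2d_1n$ over $s$. They exceed $2d_1/\gamma$ for at most $\gamma n$ values of $s$, and elsewhere the error is at most $3d_1/\gamma=d$. Adding $\gamma n$ for the exceptional event gives the bound $11\gamma n$.

*Part (iii).* Let $n_0=\lceil24/(1-\varepsilon)\rceil d$, and assume $n\ge n_0$. Cut both series into $\lfloor n/n_0\rfloor$ segments of length $n_0$, and match the remainder at lag zero.

Independently in each segment, draw a fair bit $\theta$ and an alignment from Lemma 1 with length $n_0-5d$ and $K=d$. Add $5d\theta$ to its second coordinates. At most $6d$ indices per segment of each series are unmatched, so $|\pi|\ge\varepsilon n$.

For small $c(\varepsilon)$, Lemma 1 applies. Given either value of $\theta$, the law of the segment is then within total variation $1/4$ of the null law. The other segments are independent of this segment and its bit, so every guess of $\theta$ is wrong with probability at least $1/4$.

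Matched pairs have $t-s\in[-d,d]$ when $\theta=0$, and $t-s\in[4d,6d]$ when $\theta=1$. Given an estimator, guess $\theta=1$ if $\hat t(s)-s>5d/2$ for more than half of the segment. A wrong guess implies that at least
$$n_0-6d-n_0/2\ge n_0/4$$
matched pairs in the segment have error above $d$. The Bayes risk is therefore at least $\lfloor n/n_0\rfloor\,n_0/16\ge n/32$, and so is the risk at some alignment in the support of the prior. $\blacksquare$
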